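# On Negative Transfer in Universal Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basic question in transfer learning is whether an earlier task can make a learner worse at a new one. The universal Bayesian transfer learner, which conditions Solomonoff's prior on earlier tasks, is regarded as safe because conditioning raises the standard error bound by at most a constant. In this paper we answer the question for the errors themselves. We consider deterministic binary targets, and measure mistakes and the squared error of normalized predictions. We first show that the error caused by the worst source task equals the square-loss predictive complexity of the target, up to constant factors and an additive term at most logarithmic in its Kolmogorov complexity. We then determine the extent of negative transfer. Among targets of complexity at most $n$ that have squared error at most $k$ without transfer, where $k$ lies between a constant and $n/2$, the largest error with transfer is $\Theta(n/\log(n/k))$. In particular, a source can improve the error bound and yet turn a bounded number of mistakes into $\Omega(n/\log n)$ mistakes. The lower bounds hold for every reference machine and for every lower semicomputable transfer prior that gives the source a fixed share of its weight.

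## 1 Introduction

Transfer learning tries to make a new *target* task easier by reusing *source* tasks that have already been learned (Caruana, 1997). The attempt can backfire, and this is called *negative transfer* (Rosenstein et al., 2005). Much of the theory assumes a particular relation between the tasks (Baxter, 2000; Ben-David and Schuller, 2003). Mahmud (2009) proposed a way to do without such assumptions. Given a source $\varphi$, his learner predicts with the Bayes mixture whose prior is $2^{-K(\mu|\varphi)}$, where $K$ is Kolmogorov complexity. Its total squared error on a target $\mu$ is at most $K(\mu|\varphi)\ln 2$. Since $K(\mu|\varphi)\le K(\mu)+O(1)$, he concluded that transfer is always safe in a formal sense (his Theorem 4.7).

This argument compares two upper bounds. For logarithmic loss the comparison carries over to the actual losses, because one mixture dominates the other. For mistakes and squared error it need not, because these can be far below the bound. For example, Solomonoff's predictor makes a bounded number of mistakes on $0^j10^\infty$, however complex $j$ is. So the argument leaves open whether universal transfer can increase the error, on which tasks, and by how much.

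Several lines of work come close to this question. Hutter (2001, 2003) bounds the expected errors of Bayes mixtures in terms of the prior weight of the target. Ebtekar et al. (2026) argue for conditioning Solomonoff induction on all available information, with guarantees for logarithmic loss. Lattimore et al. (2011) show that the normalized Solomonoff predictor eventually learns computable deterministic patterns inside arbitrary sequences, and Bauwens and Kuznetsov (2026) also study this setting. Vovk and Watkins (1998) introduced *predictive complexity*, which measures the least loss attainable by semicomputable means. Vovk (2015) shows that a computable predictor that is optimal on a sequence for logarithmic loss is also optimal on it for square loss. Solomonoff's predictor is not computable, so that theorem does not cover it. To our knowledge, the effect of conditioning on its actual errors has not been determined.

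We determine this effect for deterministic binary targets, and obtain two main results.

First, we identify the cost of the worst source for each target (Theorem 4.1). Up to constant factors and an additive $O(\log K(\mu))$, it is the square-loss predictive complexity of $\mu$. The main part of this result is the lower bound. It applies to every lower semicomputable transfer prior that gives its source a fixed share of the weight.

Second, we find how far this cost can exceed the cost of learning without transfer (Theorem 5.1). Let $k_0\le k\le n/2$, where $k_0$ is a constant. Over targets with $K(\mu)\le n$ and squared error at most $k$ without transfer, the largest squared error with transfer is

$$\Theta\left(\frac{n}{\log(n/k)}\right).$$

The harmful source is closely related to the target: it is the uniform distribution on a finite set of sequences that includes the target. For $k=k_0$ it *lowers* the error bound from $\Theta(n)$ to $O(n/\log n)$, and *raises* the number of mistakes from $O(1)$ to $\Omega(n/\log n)$.

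Squared error refers throughout to normalized predictions, while mistakes do not depend on normalization. Sect. 6 gives results for unnormalized predictions.

## 2 Preliminaries

All strings and sequences are binary. We write $\varepsilon$ for the empty string, $l(w)$ for the length of $w$, and $w\preceq z$ if $w$ is a prefix of $z$. For a nonempty string $u$, its *sibling* $u'$ is $u$ with the last bit flipped. We write $\log$ for the base 2 logarithm and $\langle\cdot,\cdot\rangle$ for a computable pairing.

$K(x|y)$ is the usual conditional prefix complexity for a fixed optimal machine $U$, and $K(x):=K(x|\varepsilon)$. Constants may depend on $U$. We use the coding theorem: if $P(x|y)\ge0$ is lower semicomputable and $\sum_xP(x|y)\le1$ for all $y$, then $P(x|y)=O(2^{-K(x|y)})$ (Li and Vitányi, 1997).

A *semimeasure* is a function $\rho\ge0$ on strings with $\rho(\varepsilon)\le1$ and $\rho(w)\ge\rho(w0)+\rho(w1)$. For an infinite $x$, put $\rho(x):=\lim_t\rho(x_{1:t})$. Let $\mathcal V$ be the standard enumeration of programs for lower semicomputable semimeasures (Zvonkin and Levin, 1970). From any algorithm that approximates a semimeasure from below, we can compute a member of $\mathcal V$ for it.

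Every lower semicomputable semimeasure $\rho$ is the limit of a computable nondecreasing sequence $\rho^0,\rho^1,\dots$ of rational semimeasures with finite support. We call $s$ the *stage* of $\rho^s$. For a uniformly lower semicomputable family, these approximations can be chosen uniformly.

## 3 Errors and Mistake Complexity

This section defines the learners and their errors. It then introduces the complexity measure and a counting lemma used in both main theorems.

### 3.1 Transfer Schemes and Their Errors

**Definition 3.1** *A transfer scheme is a lower semicomputable function $W(\mu|\varphi)\ge0$ with $\sum_{\mu\in\mathcal V}W(\mu|\varphi)\le1$ for every $\varphi$. Its mixture is*

$$\mathbf M^W_\varphi(w):=\sum_{\mu\in\mathcal V}W(\mu|\varphi)\,\mu(w).$$

*The scheme is **receptive** if there is a constant $c>0$ such that $\mathbf M^W_\varphi(w)\ge c\,\varphi(w)$ for all $\varphi\in\mathcal V$ and all $w$.*

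A scheme is receptive whenever $W(\varphi|\varphi)\ge c$, that is, whenever it gives a fixed weight to the possibility that the new task repeats the old one. This includes both universal priors of Mahmud (2009), namely $2^{-K(\mu|\varphi)}$ and $2^{-\max\{K(\mu|\varphi),K(\varphi|\mu)\}}$.

We write $\mathbf M_\varphi$ for the mixture with prior $2^{-K(\mu|\varphi)}$. Then $\mathbf M:=\mathbf M_\varepsilon$ is Solomonoff's mixture, which uses no source. These mixtures are positive on all strings. If $Q_\varphi$ is a family of semimeasures that is lower semicomputable uniformly in $\varphi$, then

$$\mathbf M_\varphi\ge c\,Q_\varphi\quad\text{for some } c>0 \text{ independent of }\varphi. \tag{3.1}$$

**Definition 3.2** *For a semimeasure $\rho$ and a nonempty string $u$, let*

$$e_\rho(u):=\frac{\rho(u')}{\rho(u)+\rho(u')},\qquad 0/0:=0.$$

*For a finite or infinite $x$ and a prefix $w$ of $x$, let*

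$$\mathrm{Err}_\rho(w,x):=\sum_{w\prec u\preceq x}e_\rho(u)^2,\qquad \mathrm{Err}_\rho(x):=\mathrm{Err}_\rho(\varepsilon,x).$$

*Let $\mathrm{Mis}_\rho(x)$ be the number of nonempty finite prefixes $u$ of $x$ with $\rho(u')>\rho(u)$.*

So $e_\rho(u)$ is the normalized probability given to the wrong bit. The learner that predicts the more probable bit makes at least $\mathrm{Mis}_\rho(x)$ mistakes. If $\rho$ is positive, it makes at most $4\,\mathrm{Err}_\rho(x)$ mistakes. Both statements hold for any rule for breaking ties.

We have $e^2\le\ln\frac1{1-e}$ for $0\le e<1$, and $\frac1{1-e_\rho(wa)}\le\rho(w)/\rho(wa)$. Therefore

$$\mathrm{Err}_\rho(w,x)\le\ln\frac{\rho(w)}{\rho(x)}. \tag{3.2}$$

A *deterministic task* is a $\mu\in\mathcal V$ that gives probability 1 to one infinite sequence $x$. We write $\mathrm{Err}_\rho(\mu)$ for $\mathrm{Err}_\rho(x)$, and likewise for other functions of $x$. Then (3.2) gives the error bound $\mathrm{Err}_{\mathbf M_\varphi}(\mu)\le K(\mu|\varphi)\ln2$. We write $\delta_u$ for a canonical program for the sequence $u0^\infty$, which does not depend on trailing zeros of $u$.

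### 3.2 Mistake Complexity

**Definition 3.3** *A **potential** is a function $\Phi\ge0$ on strings with $\Phi(\varepsilon)\le1$ such that, for all $w$,*

$$\max\{\Phi(w0),\Phi(w1)\}\le\Phi(w),\qquad \Phi(w0)+\Phi(w1)\le\tfrac32\Phi(w).$$

If a predictor makes $m(w)$ mistakes on $w$, then $2^{-m(w)}$ is a potential. This is its weight in the Weighted Majority algorithm of Littlestone and Warmuth (1994).

The lower semicomputable potentials can be enumerated as $\Phi_1,\Phi_2,\dots$. To do so, take any enumeration of rational lower bounds. After each new bound, raise the values at its prefixes as far as the two inequalities require, and reject the update if the value at $\varepsilon$ would exceed 1. This leaves a potential unchanged. The defining conditions are convex, so

$$\Psi:=\sum_i2^{-K(i)}\Phi_i$$

is again a lower semicomputable potential.

**Definition 3.4** *The **mistake complexity** of a string $w$ is $R(w):=-\log\Psi(w)$. For an infinite $x$, let $R(x):=\sup_tR(x_{1:t})$.*

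If a potential $\Phi$ is lower semicomputed by a fixed algorithm from a parameter $d$, then

$$R(w)\le-\log\Phi(w)+K(d)+O(1). \tag{3.3}$$

In particular, $R(\mu)\le K(\mu)+O(1)$ for deterministic tasks.

Up to constant factors, $R$ is a known quantity. A *superloss process* for the square loss is a function $L$ with $L(\varepsilon)=0$ such that, for every $w$, some $p\in[0,1]$ satisfies $L(wa)\ge L(w)+(a-p)^2$ for both bits $a$. The square-loss predictive complexity $\mathcal K^{\rm sq}$ is an upper semicomputable superloss process that is least up to an additive constant (see Vovk, 2015).

**Lemma 3.5** $\ \tfrac14R(w)-O(1)\le\mathcal K^{\rm sq}(w)\le\tfrac52R(w)+O(1).$

**PROOF.** One of $p^2$ and $(1-p)^2$ is at least $1/4$. Hence $2^{-4\mathcal K^{\rm sq}}$ is a lower semicomputable potential, which gives the first inequality.

For the second, let $L:=R/\log(4/3)$, with the value at $\varepsilon$ reset to 0. Every $w$ has a child with $\Psi(wa)\le\frac34\Psi(w)$. So $L$ rises by at least 1 on that child, and it does not fall on the other. Thus $L$ is an upper semicomputable superloss process, with $p=1-a$. Finally, $1/\log(4/3)<5/2$. $\square$

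### 3.3 A Counting Lemma

The next lemma limits the mass of strings on which a semimeasure has large error. It is important that each string may be inspected at a different stage.

**Lemma 3.6** *Let $\rho^s$ be nondecreasing semimeasures with limit $\rho$, and let $\Phi$ be any potential. Let $Z$ be a finite prefix-free set of extensions of a string $b$, and assign a stage $s(z)$ to each $z\in Z$. Then*

$$\sum_{z\in Z}\Phi(z)\,\rho^{s(z)}(z)\,(4/3)^{\mathrm{Err}_{\rho^{s(z)}}(b,z)}\le\Phi(b)\rho(b).$$

**PROOF.** Write $e_s$ for $e_{\rho^s}$. For $w\preceq z\in Z$, put

$$g_w(z):=\Phi(z)\,\rho^{s(z)}(z)\prod_{w\prec u\preceq z}\left(1+\tfrac13e_{s(z)}(u)^2\right).$$

Let $G_w(s)$ be the sum of $g_w(z)$ over all $z\in Z$ with $z\succeq w$ and $s(z)\le s$. Since $(4/3)^t\le1+t/3$ for $t\in[0,1]$, it suffices to prove

$$G_w(s)\le\Phi(w)\rho^s(w)\quad\text{for all } w,s. \tag{3.4}$$

This is clear if $w\in Z$ or if $w$ has no extension in $Z$. For the finitely many remaining strings we use induction from children to parent.

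Fix $w$ and $s$. Put $f_a:=\Phi(wa)$, $m_a:=\rho^s(wa)$ and $m:=\min\{m_0,m_1\}$. List the strings counted in $G_{w0}(s)$ as $z_1,z_2,\dots$ in order of nondecreasing stage. We claim that

$$\sum_ig_{w0}(z_i)\,e_{s(z_i)}(w0)^2\le f_0m. \tag{3.5}$$

The left side vanishes if $f_0=0$ or $m_1=0$. Otherwise let $v_i:=\sum_{j\le i}g_{w0}(z_j)/f_0$. By the induction hypothesis, $v_i\le\rho^{s(z_i)}(w0)\le m_0$. Also $\rho^{s(z_i)}(w1)\le m_1$, and so $e_{s(z_i)}(w0)\le m_1/(v_i+m_1)$. The left side of (3.5) is therefore at most

$$f_0\sum_i(v_i-v_{i-1})\frac{m_1^2}{(v_i+m_1)^2}\le f_0\int_0^{m_0}\frac{m_1^2\,dv}{(v+m_1)^2}=f_0\frac{m_0m_1}{m_0+m_1}\le f_0m .$$

The same argument applies to $w1$. Hence

$$\begin{aligned}G_w(s)&\le f_0m_0+f_1m_1+\tfrac13(f_0+f_1)m\\&=f_0(m_0-m)+f_1(m_1-m)+\tfrac43(f_0+f_1)m\\&\le\Phi(w)(m_0+m_1-2m)+2\Phi(w)m\ \le\ \Phi(w)\rho^s(w).\qquad\square\end{aligned}$$

## 4 The Worst Source for a Task

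In this section we fix the target and let the source vary.

### 4.1 The Characterization

**Theorem 4.1**

*(1) For every string $\varphi$ and every finite or infinite $x$,*

$$\mathrm{Err}_{\mathbf M_\varphi}(x)\le\tfrac52R(x)+O(1),$$

*where the constant is independent of $\varphi$ and $x$.*

*(2) For every receptive scheme $W$ there is a $c>0$ with the following property. For every deterministic task $\mu$ and every integer $n\ge K(\mu)$, some source $\varphi\in\mathcal V$ satisfies*

$$\mathrm{Mis}_{\mathbf M^W_\varphi}(\mu)\ge c\,\big(R(\mu)-K(n)\big)-1.$$

Taking $n=K(\mu)$, we see that both $\sup_\varphi\mathrm{Err}_{\mathbf M_\varphi}(\mu)$ and $\sup_\varphi\mathrm{Mis}_{\mathbf M_\varphi}(\mu)$ equal $R(\mu)$ up to constant factors and an additive $O(\log K(\mu))$. To the same precision, no receptive scheme has a better worst case than the universal one on any deterministic target.

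**PROOF (of part 1).** We reweight the mixture by its own loss, as Vovk (2015) does for computable predictors. Lemma 3.6 makes the result semicomputable at no cost in mass. Define

$$g_\varphi(z):=\Psi(z)\,\sup_s\ \mathbf M^s_\varphi(z)\,(4/3)^{\mathrm{Err}_{\mathbf M^s_\varphi}(z)}.$$

Let $Q_\varphi(w)$ be the supremum of $\sum_{z\in Z}g_\varphi(z)$ over finite prefix-free sets $Z$ of extensions of $w$. This function is lower semicomputable uniformly in $\varphi$, and $Q_\varphi(w)\ge Q_\varphi(w0)+Q_\varphi(w1)$. By Lemma 3.6, $Q_\varphi(\varepsilon)\le1$. So (3.1) applies, and letting $s\to\infty$ gives

$$\mathbf M_\varphi(z)\ge c\,g_\varphi(z)\ge c\,\Psi(z)\,\mathbf M_\varphi(z)\,(4/3)^{\mathrm{Err}_{\mathbf M_\varphi}(z)}.$$

Cancel $\mathbf M_\varphi(z)$ and take logarithms. For an infinite $x$, take the supremum over its prefixes. $\square$

For part 2 we use sources of a simple form. A *path* is a set of strings that is closed under prefixes and in which any two strings are comparable. It may be empty, finite or infinite, and its indicator function is a semimeasure. A *list* is a finite sequence of paths $\pi_1,\dots,\pi_N$, given by a program $d$ that computes $N$ and enumerates each $\pi_i$. For a nonempty $S\subseteq\{1,\dots,N\}$, let $\varphi_S\in\mathcal V$ be a program, computed from $(d,S)$, for the semimeasure

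$$\varphi_S(w)=\frac{|\{i\in S:w\in\pi_i\}|}{|S|}.$$

**Lemma 4.2** *For every receptive scheme $W$ there is a constant $C$ with the following property. Suppose that $\pi_i$, in the list given by $d$, consists of the prefixes of an infinite sequence $x$. If $k\ge1$ is an integer and $R(x)>Ck+K(d)$, then there is a set $S\ni i$ with $|S|\le2^{Ck}$ and*

$$\mathrm{Mis}_{\mathbf M^W_{\varphi_S}}(x)>k.$$

The proof is in Sect. 4.3.

**PROOF (of Theorem 4.1, part 2).** For each string $p$ with $l(p)\le n$, define a path as follows. Run $U$ on $p$, and if it outputs some $\nu\in\mathcal V$, enumerate $\{w:\nu(w)>1/2\}$. This gives a list with $K(d)\le K(n)+O(1)$, and one of its paths is the sequence of $\mu$.

Enlarge the constant $C$ of Lemma 4.2 to absorb the $O(1)$. Let $k$ be the largest integer with $Ck<R(\mu)-K(n)$. Then $k\ge(R(\mu)-K(n))/C-1$. If $k\ge1$, apply the lemma. If $k\le0$, the claim is trivial. $\square$

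### 4.2 Forks

We need a version of the mistake trees of Littlestone (1988) that records the order in which strings are found.

**Definition 4.3** *A **fork** of height 0 is a single string, which is its root. A fork of height $g+1$ with root $w$ is the union of two forks of height $g$, called its halves, whose roots extend $w0$ and $w1$ respectively.*

*Suppose the strings are given a linear order. Every fork of height 0 is **chronological**. A higher fork is chronological if both halves are chronological and every element of one half, the early half, precedes every element of the other, the late half.*

A fork of height $g$ has $2^g$ elements, and its root is their longest common prefix.

**Lemma 4.4** *Let $T$ be a fork of height $g$ with any linear order. If $Y\subseteq T$ contains no chronological fork of height $h$, then $|Y|\le4^h(3/2)^g$. In particular, if $T$ contains none, then $g\le5h$.*

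**PROOF.** We use induction on $g$. The cases $g=0$ and $h=0$ are trivial. Otherwise split $Y$ into its parts in the two halves of $T$, and let $b$ be the size of the smaller part. The larger part has at most $4^h(3/2)^{g-1}$ elements.

Suppose $b\ge1$. Read $Y$ in order until one part has supplied $\lceil b/2\rceil$ elements. The other part then has at least $b/2$ elements still to come. These two sets cannot both contain a chronological fork of height $h-1$. Hence $b/2\le4^{h-1}(3/2)^{g-1}$, and

$$|Y|\le4^h(3/2)^{g-1}(1+\tfrac12).$$

For $Y=T$ we get $(4/3)^g\le4^h$, which implies $g\le5h$. $\square$

### 4.3 Proof of Lemma 4.2

The idea is to enumerate all strings that appear to be safe for every source $\varphi_S$. If they contained a high chronological fork, then part of that fork would be a source for which they are not all safe.

**PROOF.** Let $c\le1$ be a rational constant witnessing that $W$ is receptive. Fix an integer $\gamma$ with $(6/5)^\gamma>48/c$, and put $h:=\gamma k$. Write $\rho_S$ for $\mathbf M^W_{\varphi_S}$. Suppose that

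$$\mathrm{Mis}_{\rho_S}(x)\le k\quad\text{for all } S\ni i\text{ with }|S|\le2^h. \tag{4.1}$$

We show that $R(x)\le5h+K(d,k)+O(1)$. This proves the lemma for a large enough $C$.

*Step 1: accepting strings.* Call a nonempty string $v$ *bad* for $S$ at stage $s$ if $\rho^s_S(v')>2\rho^s_S(v)$. Accept a string $u$ at stage $s$, with *witness* $j$, if $u$ has been enumerated in $\pi_j$ by stage $s$ and the following hold for every $S\ni j$ with $|S|\le2^h$:

(a) $\rho_S^s(u)\ge c/(2|S|)$;

(b) at most $k$ prefixes of $u$ are bad for $S$ at stage $s$.

There are finitely many sets $S$, so the accepted strings can be enumerated from $(d,k)$. For each accepted $u$, record its first stage of acceptance $s(u)$ and one witness at that stage. Order the accepted strings by $s(u)$, breaking ties in a fixed way.

Every prefix $u$ of $x$ is accepted. Indeed, receptivity gives $\rho_S(u)\ge c/|S|$ for $S\ni i$, so (a) holds at all large stages. If $v\preceq u$ is not counted as a mistake, then $\rho_S(v')\le\rho_S(v)$ and $\rho_S(v)>0$, so $v$ is not bad at large stages. Thus (b) follows from (4.1).

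*Step 2: the accepted strings contain no chronological fork of height $h$.* Suppose $T$ is such a fork. Each element of $T$ is specified by $h$ choices between an early and a late half. Let $S$ be the set of witnesses of the elements with at most $k+1$ late choices. Then $|S|\le2^h$, and

$$|S|\le\sum_{t\le k+1}\binom ht\le4^{k+1}\sum_t\binom ht4^{-t}=4^{k+1}(5/4)^h. \tag{4.2}$$

Put $\rho:=\rho_S$ and $\eta:=c/(2|S|)$. From now on, "bad" refers to this $S$.

*Claim.* Let $F$ be a chronological fork of accepted strings with height $g$ and root $w$, and let $j\ge0$. Suppose that every $u\in F$ with at most $j+1$ late choices in $F$ has the following two properties: $\rho^{s(u)}(u)\ge\eta$, and at most $j$ strings $v$ with $w\prec v\preceq u$ are bad at stage $s(u)$. Then some $u\in F$ satisfies

$$\rho^{s(u)}(w)\ge\eta\,(3/2)^{g-j}.$$

We prove the claim by induction on $g$. It is clear for $g=0$. For $g>0$, let $v$ be the child of $w$ that leads to the late half, so that $v'$ leads to the early half. Let $Y$ consist of the elements of the late half that have at most $j$ late choices within that half. The set $Y$ is nonempty, and its elements have both properties.

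Suppose first that $v$ is bad at stage $s(u)$ for every $u\in Y$. Then $j\ge1$, and the late half satisfies the hypothesis with parameters $g-1$ and $j-1$. Its root extends $w$, so the induction hypothesis gives the claim.

Otherwise some $u\in Y$ has $\rho^{s(u)}(v)\ge\frac12\rho^{s(u)}(v')$. The early half satisfies the hypothesis with parameters $g-1$ and $j$. So it has an element $u_1$ with $\rho^{s(u_1)}(v')\ge\eta(3/2)^{g-1-j}$. Since $s(u_1)\le s(u)$,

$$\rho^{s(u)}(w)\ge\tfrac32\,\rho^{s(u)}(v')\ge\eta\,(3/2)^{g-j}.$$

This proves the claim.

By (a) and (b), the claim applies to $T$ with $j=k$. It gives $\eta(3/2)^{h-k}\le1$. Together with (4.2), this yields

$$(6/5)^h\le(8/c)\,6^k\le(48/c)^k,$$

contrary to the choice of $\gamma$.

*Step 3: a potential.* By Step 2 and Lemma 4.4, every fork of accepted strings has height at most $5h$. If $w$ has an accepted extension, let $\mathrm{rk}(w)$ be the greatest height of a fork of accepted extensions of $w$, and put $\Phi(w):=2^{\mathrm{rk}(w)-5h}$. Otherwise put $\Phi(w):=0$.

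Neither child of $w$ has larger rank than $w$, and they cannot both have rank $\mathrm{rk}(w)$. So $\Phi$ is a potential, and it is lower semicomputable from $(d,k)$. By Step 1 it is at least $2^{-5h}$ on every prefix of $x$. Now (3.3) gives the required bound. $\square$

## 5 The Extent of Negative Transfer

By Theorem 4.1, a target is exposed to large negative transfer when Solomonoff's predictor learns it with error far below $R(\mu)$. We now find how large this gap can be.

### 5.1 The Sharp Bound

**Theorem 5.1**

*(1) Let $1\le k\le n/2$. If $\mu$ is a deterministic task with $K(\mu)\le n$ and $\mathrm{Err}_{\mathbf M}(\mu)\le k$, then for every $\varphi$,*

$$\mathrm{Err}_{\mathbf M_\varphi}(\mu)=O\left(\frac n{\log(n/k)}\right).$$

*(2) For every receptive scheme $W$ there are constants $k_0$ and $c>0$ with the following property. Whenever $k_0\le k\le n/2$, there are a deterministic task $\mu$ and a source $\varphi$ such that*

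$$K(\mu)\le n,\qquad \mathrm{Err}_{\mathbf M}(\mu)\le k,\qquad \mathrm{Mis}_{\mathbf M^W_\varphi}(\mu)\ge\frac{c\,n}{\log(n/k)}.$$

*The source is the uniform distribution on a finite set of eventually zero sequences that includes the target, and $K(\mu|\varphi)=O(n/\log(n/k))$.*

The theorem rests on two lemmas that compare the error of $\mathbf M$ with $R$. Their proofs are in Sects. 5.2 and 5.3.

**Lemma 5.2** *For every deterministic task $\mu$ and every integer $r\ge1$,*

$$R(\mu)\le2\cdot16^r\,\mathrm{Err}_{\mathbf M}(\mu)+\frac{K(\mu)}r+K(r)+O(1).$$

**Lemma 5.3** *There are a constant $C_1\ge1$ and a computable function $T$ with the following property. For all integers $q\ge2$ and $D\ge1$, some string $u$ with $l(u)\le T(q,D)$ satisfies*

$$K(\delta_u)\le C_1D\log q,\qquad \mathrm{Err}_{\mathbf M}(\delta_u)\le C_1(D/q+1),\qquad R(\delta_u)\ge D\log(4/3).$$

**PROOF (of Theorem 5.1).** For part 1, apply Lemma 5.2 with $r:=\max\{1,\lfloor\frac18\log(n/k)\rfloor\}$. Then $16^rk\le16n/\sqrt{n/k}$ and $r\ge\frac1{16}\log(n/k)$. So every term in the lemma is $O(n/\log(n/k))$. Now apply part 1 of Theorem 4.1.

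For part 2, put

$$q:=\lceil n/k\rceil,\qquad D:=\left\lfloor\frac n{2C_1\log q}\right\rfloor.$$

If $k_0$ is large, then so is $n$, and $D=\Theta(n/\log(n/k))$. Let $\mu:=\delta_u$ be given by Lemma 5.3. Then $K(\mu)\le n$, and $\mathrm{Err}_{\mathbf M}(\mu)\le k/2+C_1\le k$ provided $k_0\ge2C_1$.

Consider the list of all sequences $y0^\infty$ with $l(y)=T(q,D)$. It contains the target, and its program $d$ has $K(d)=O(\log n)$. Let $C$ be the constant of Lemma 4.2, and put $k':=\lfloor D/(5C)\rfloor$. Since $D=\Omega(n/\log n)$, a large $k_0$ ensures that $k'\ge1$ and $K(d)\le D/5$. Therefore

$$R(\mu)\ge D\log(4/3)>\tfrac25D\ge Ck'+K(d).$$

Lemma 4.2 gives a source $\varphi=\varphi_S$ that includes the target, has $|S|\le2^{D/5}$, and causes more than $k'$ mistakes.

Finally, from $\varphi$, $q$ and $D$ we can enumerate the $|S|$ strings $y$ of length $T(q,D)$ with $\varphi(y)>0$. The position of the target in this enumeration determines $\mu$. Hence $K(\mu|\varphi)=O(D+\log n)=O(D)$. $\square$

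When $k=k_0$, Lemma 5.2 with $r=\lfloor\frac18\log n\rfloor$ shows that these targets have $K(\mu)=\Omega(n)$. So the source reduces the error bound from $\Theta(n)$ to $O(n/\log n)$, as stated in the Introduction.

### 5.2 Proof of Lemma 5.2

The idea is that the approximations to $\mathbf M$ can reverse a confident prediction only by greatly increasing the mass at that point. This cannot happen often before the total mass runs out.

**PROOF.** Let $\theta:=4^{-r}$. Let $N^s(w)$ be the number of nonempty prefixes $u$ of $w$ with $e_{\mathbf M^s}(u)>\theta$. Define

$$P_j(w):=\sup\{\mathbf M^s(w):N^s(w)\le j\},\qquad \Phi(w):=\tfrac34\sum_{j\ge0}4^{-j}P_j(w)^{1/r},$$

where an empty supremum is 0. In particular, $P_{-1}=0$. The function $\Phi$ is lower semicomputable from $r$, and $\Phi(\varepsilon)\le1$. We also have $P_j(wa)\le P_j(w)$, and hence $\Phi(wa)\le\Phi(w)$.

We claim that

$$\min\{P_j(w0),P_j(w1)\}\le B:=\max\{\theta P_j(w),\,P_{j-1}(w)\}. \tag{5.1}$$

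If not, there are stages $s_0,s_1$ with $N^{s_a}(wa)\le j$ and $\mathbf M^{s_a}(wa)>B$ for $a=0,1$. Since $\mathbf M^{s_a}(w)>P_{j-1}(w)$, we must have $N^{s_a}(w)=j$. It follows that $e_{\mathbf M^{s_a}}(wa)\le\theta$. By symmetry we may assume $s_0\le s_1$. Then

$$\mathbf M^{s_0}(w0)\le\mathbf M^{s_1}(w0)\le\theta\,\mathbf M^{s_1}(w)\le\theta P_j(w)\le B,$$

which is a contradiction.

Since $\theta^{1/r}=1/4$, inequality (5.1) gives

$$P_j(w0)^{1/r}+P_j(w1)^{1/r}\le\tfrac54P_j(w)^{1/r}+P_{j-1}(w)^{1/r}.$$

Summing with the weights $4^{-j}$, we get $\Phi(w0)+\Phi(w1)\le(\frac54+\frac14)\Phi(w)$. So $\Phi$ is a potential.

Let $w$ be a prefix of the target, and let $j:=\lfloor16^r\,\mathrm{Err}_{\mathbf M}(\mu)\rfloor$. At most $j$ prefixes $u$ of $w$ have $e_{\mathbf M}(u)\ge\theta$. Hence $N^s(w)\le j$ at all large stages, and $P_j(w)=\mathbf M(w)\ge2^{-K(\mu)}$. Thus $\Phi(w)\ge\frac34\,4^{-j}\,2^{-K(\mu)/r}$, and (3.3) completes the proof. $\square$

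### 5.3 Proof of Lemma 5.3

We construct the target by a game against the approximations to $\Psi$ and $\mathbf M$, in the style surveyed by Muchnik et al. (2010). Candidates branch off a growing path. We discard a candidate when its mistake complexity proves small, or when its mass or error under $\mathbf M$ appears large. The path is steered so that discarding all candidates would violate either $\Psi\le1$ or Lemma 3.6.

**PROOF.** *Step 1: the procedure.* Let $b:=b_{q,D}:=0^{\langle q,D\rangle}1$. The procedure has parameters $q$, $D$ and an integer $\lambda\ge1$.

To *test* a string $u\succeq b$, search in parallel for confirmation of either of the following.

(i) $\Psi(u)>(3/4)^D$.

(ii) At some stage $s$,
$$\mathbf M^s(u)\,(4/3)^{\mathrm{Err}_{\mathbf M^s}(b,u)}>\frac{2^{2-\lambda}}{(q-1)^D}.$$

Both conditions are semidecidable. The test ends with outcome (i) or (ii), whichever is confirmed first, or else it runs forever.

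We now define a recursive routine $\mathrm{Block}(j,w)$. If it returns, it reports success or failure, together with an *exit* string that extends $w$.

- $\mathrm{Block}(0,w)$ tests $w1$. It succeeds on outcome (i) and fails on outcome (ii). Its exit is $w0$.
- $\mathrm{Block}(j+1,w)$ sets $v:=w$ and repeats the following $q$ times. Call $\mathrm{Block}(j,v1)$. If this is the first of the $q$ calls to succeed, set $v:=v0$. Otherwise set $v$ to the exit of the call. At the end, the exit is $v$, and the routine succeeds if at least two of the calls succeeded.

The procedure runs $\mathrm{Block}(D,b)$. It starts at most $q^D$ tests, and the lengths of the tested strings are bounded by a computable function $T(q,D)$.

*Step 2: the procedure cannot succeed.* We show by induction on $j$ that if $\mathrm{Block}(j,w)$ succeeds, then $\Psi(w)>(4/3)^{j-D}$. For $j=0$ this follows from (i).

Suppose $\mathrm{Block}(j+1,w)$ succeeds. Its first successful call starts at some $v1$ with $v\succeq w$, and its second starts at an extension of $v0$. So both $\Psi(v0)$ and $\Psi(v1)$ exceed $(4/3)^{j-D}$. Hence

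$$\Psi(w)\ge\Psi(v)\ge\tfrac23\big(\Psi(v0)+\Psi(v1)\big)>(4/3)^{j+1-D}.$$

Success of $\mathrm{Block}(D,b)$ would therefore give $\Psi(b)>1$, which is impossible.

*Step 3: for the right $\lambda$, the procedure cannot fail.* Choose $\lambda$ so that $2^{-\lambda}<\mathbf M(b)\le2^{1-\lambda}$.

Suppose $\mathrm{Block}(j,w)$ fails with exit $y$. We claim that there are at least $(q-1)^j$ strings $v$ with $w\preceq v$ and $v0\preceq y$ such that the test of $v1$ had outcome (ii). This is clear for $j=0$. In a failed block of higher level, at least $q-1$ calls fail, and after each of them the routine continues from that call's exit. These calls occupy disjoint stretches of the path from $w$ to $y$, so the claim follows by induction.

Now suppose $\mathrm{Block}(D,b)$ fails with exit $y$. Let $Z$ be the set of strings $v1$ given by the claim. They are siblings of distinct prefixes of $y$, so $Z$ is prefix-free. Define $\Phi$ to be 1 on prefixes of $y$, to be $1/2$ on siblings of nonempty prefixes of $y$, and to be 0 elsewhere. This is a potential. Apply Lemma 3.6 with the stages found in (ii). It gives

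$$\mathbf M(b)>(q-1)^D\cdot\frac12\cdot\frac{2^{2-\lambda}}{(q-1)^D}=2^{1-\lambda},$$

contrary to the choice of $\lambda$.

*Step 4: the surviving string.* By Steps 2 and 3, the test of some string $u$ never ends. Since (i) is false, $R(\delta_u)\ge D\log(4/3)$. Since (ii) is false, letting $s\to\infty$ gives

$$\mathbf M(u)\,(4/3)^{\mathrm{Err}_{\mathbf M}(b,u)}\le\frac{2^{2-\lambda}}{(q-1)^D}. \tag{5.2}$$

The string $u$ is determined by $q$, $D$, $\lambda$ and its position among at most $q^D$ tests. Also $\mathbf M(b)\ge2^{-K(\delta_b)}$, so $\lambda\le K(q,D)+O(1)$. Hence $K(\delta_u)=O(D\log q)$.

It remains to bound the error. Consider the runs of the procedure for all values of the parameters together, and define

$$Q:=\sum_{q,D}\ \ \sum_{\lambda:\,2^{-\lambda}<\mathbf M(b_{q,D})}2^{-\lambda-1}q^{-D}\sum_{z}\delta_z,$$

where $z$ ranges over the strings whose tests are started in the run with parameters $q,D,\lambda$. The weights are lower semicomputable. Their total is at most $\sum_{q,D}\mathbf M(b_{q,D})\le1$, because the strings $b_{q,D}$ form a prefix-free set. So (3.1) gives a constant $c_0>0$, independent of all parameters, with

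$$\mathbf M(u0^\infty)\ge c_0\,2^{-\lambda-1}q^{-D}.$$

Dividing (5.2) by this inequality and taking logarithms, we obtain

$$\mathrm{Err}_{\mathbf M}(b,u)\ln\frac43+\ln\frac{\mathbf M(u)}{\mathbf M(u0^\infty)}\le\ln\frac8{c_0}+D\ln\frac q{q-1}\le\ln\frac8{c_0}+\frac{2D}q .$$

By (3.2), the second term on the left bounds $\mathrm{Err}_{\mathbf M}(u,u0^\infty)$. Finally, $b$ is a run of zeros followed by one bit, so $\mathrm{Err}_{\mathbf M}(b)\le\ln(1/\mathbf M(0^\infty))+1=O(1)$. Adding the three parts gives $\mathrm{Err}_{\mathbf M}(\delta_u)=O(D/q+1)$. $\square$

## 6 Extensions

### 6.1 Unnormalized Predictions

Mahmud (2009, Theorem 4.1) states the error bound for the unnormalized predictions $\rho(wa)/\rho(w)$. On a deterministic target, this error is

$$\mathrm{Err}^*_\rho(x):=\sum_{t\ge1}\left[\left(1-\frac{\rho(x_{1:t})}{\rho(x_{<t})}\right)^2+\left(\frac{\rho(x_{1:t}')}{\rho(x_{<t})}\right)^2\right].$$

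Each mistake contributes at least $1/2$ to this sum.

His framework allows mixtures over any enumerable $\mathcal V'\subseteq\mathcal V$. Suppose $\mathcal V'$ consists of probability measures and contains every $\delta_u$. Then the mixtures are additive, and $\mathrm{Err}^*=2\,\mathrm{Err}$. Part 2 of Theorem 5.1 holds for the priors $2^{-K(\mu)}$ and $2^{-K(\mu|\varphi)}$ on such a class. Its proof needs dominance only for $Q$ and for the sources $\varphi_S$, into which we can write their finite lists. These are mixtures of the $\delta_u$ with lower semicomputable weights, so the coding theorem gives the required dominance.

For $\mathrm{Err}^*$ over the full class $\mathcal V$ we do not know the sharp order, but negative transfer is again unbounded.

**Proposition 6.1** *For all large $m$ there are a deterministic task $\mu$ with $K(\mu)\le2^{m+1}$ and a source $\varphi$ such that $\mathrm{Err}^*_{\mathbf M}(\mu)=O(1)$ and $\mathrm{Err}^*_{\mathbf M_\varphi}(\mu)=\Omega(m)$.*

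**PROOF.** By a theorem of Gács (1974), some string $y$ of length $2^{m-1}$ has $K(K(y)|y)\ge m-O(\log m)$. Let $z$ be $K(y)$ written with $m$ bits. Identify $y$ with its position in the standard order of strings, and put $b:=0^y1$ and $\mu:=\delta_{bz}$.

A shortest program for $y$ also determines $z$, so $K(\mu)\le K(y)+O(1)\le2^{m+1}$. By the coding theorem, $\mathbf M(b)=O(2^{-K(y)})$. Hence $\mathbf M(b)/\mathbf M(bz0^\infty)=O(1)$. A step with unnormalized probability $p$ contributes at most $2\min\{1,\ln(1/p)\}$ to $\mathrm{Err}^*$. Summing separately over the initial zeros, the following 1 and the remainder gives $\mathrm{Err}^*_{\mathbf M}(\mu)=O(1)$.

The numbers $(2/3)^m\Psi(bv)$, for $l(v)=m$, sum to at most 1 and are lower semicomputable from $y$. So $K(z|y)\le R(\mu)+m\log(3/2)+O(1)$, and therefore $R(\mu)=\Omega(m)$. Apply part 2 of Theorem 4.1 with $n=2^{m+1}$, for which $K(n)=O(\log m)$. $\square$

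### 6.2 Earlier Experience

Suppose the learner already holds some tasks, encoded by a string $\psi$. Define $R(\mu|\psi)$ using potentials that are lower semicomputable from $\psi$. The proof of Theorem 4.1 is uniform in $\psi$. So for deterministic $\mu$, to the same precision as before,

$$R(\mu|\psi)\ \text{ equals }\ \sup_\varphi\ \mathrm{Err}_{\mathbf M_{\langle\psi,\varphi\rangle}}(\mu).$$

This gives an operational measure of relatedness. It is the error that the experience $\psi$ guarantees on $\mu$, whatever else the learner has seen.

## 7 Discussion

We determined how much universal Bayesian transfer can increase the error on a deterministic binary task. The worst source brings the error to the order of the target's predictive complexity, up to a logarithmic additive term. The largest resulting error is of order $n/\log(n/k)$ in the range of Theorem 5.1.

The cause of negative transfer is that Solomonoff's predictor can do far better than predictive complexity suggests. Lemma 5.3 with $q=D$ gives targets of predictive complexity $\Omega(D)$ on which its squared error is bounded. This is possible because its error is not upper semicomputable. A suitable source removes the advantage.

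The obstacle lies in using a single semicomputable prior. If the forecasts of $\mathbf M$ and $\mathbf M_\varphi$ are combined by the Aggregating Algorithm (Vovk, 1990), the squared error is within a constant of the better of the two. Theorem 5.1 shows that no receptive scheme has this guarantee.

Our targets are built by diagonalization, and we make no claim that such tasks arise in practice. Two questions remain open. One is the sharp order for unnormalized predictions over $\mathcal V$. The other concerns stochastic targets of complexity at most $n$ with bounded error before transfer. For these, Theorem 5.1 and the standard error bound place the worst error after transfer between $\Omega(n/\log n)$ and $O(n)$.
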